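\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prog}{\operatorname{prog}}

\title{The Critical Learning-Rate Ratio for Distributed SGDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhu2024} analyze Distributed-SGDA with one learning rate for both players. They state that its excess primal risk vanishes on $L$-smooth problems that are Polyak-{\L}ojasiewicz in the minimizing variable and $\mu$-strongly concave in the maximizing one (PL-SC). We determine exactly when such a guarantee is possible. Let $\kappa=L/\mu$, and let $r$ be the ratio of the ascent rate to the descent rate. For every $r<\kappa-1$ we construct a PL-SC function of five variables on which Distributed-SGDA never removes more than one percent of its initial excess risk. More generally, every method that combines descent-ascent directions of ratio $r$ linearly needs a number of gradients exponential in the dimension to do better, although all condition numbers stay fixed. This includes extragradient, momentum and gradient tracking. For every $r\ge\kappa-1$, plain Distributed-SGDA has dimension-free excess primal population risk $\mathcal O(\frac1{mn}+\frac1{mKT}+\frac1{(1-\lambda)^2T^2})$. Equal learning rates therefore suffice for the PL-SC class if and only if $\kappa\le2$.
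\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\caption{Excess primal population risk in the PL-SC case. There are $m$ agents with $n$ samples each, $T$ rounds and $K$ local steps. The spectral gap is $1-\lambda$, and $d$ is the dual dimension.}
\label{tab}
\smallskip
\renewcommand\arraystretch{1.5}
\small
\begin{tabular}{c|c|l}
\hline
Ratio & Algorithm & Result\\ \hline
$r=1$, any $\kappa$ & Local-SGDA & $\mathcal O\big(\frac1n+\frac{K^{(1+\alpha)/2}}{\sqrt T}\big)$, $\frac12<\alpha<1$, stated by \citet{zhu2024}\\ \hline
$r<\kappa-1$ & any ratio-$r$ method & $99\%$ of the risk remains after $e^{\Omega(d)}$ gradients (Thm.~\ref{thm:lower})\\
$r<\kappa-1$ & Distributed-SGDA & $99\%$ of the risk remains forever, $d=2$ (Thm.~\ref{thm:cycle})\\ \hline
$r\ge\kappa-1$ & Distributed-SGDA & $\mathcal O\big(\frac1{mn}+\frac1{mKT}+\frac1{(1-\lambda)^2T^2}\big)$ (Thm.~\ref{thm:upper})\\ \hline
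\end{tabular}
\end{table}

In distributed minimax learning, $m$ agents with data distributions $\mathcal D_1,\dots,\mathcal D_m$ try to solve
\begin{equation}\label{eq:pop}
\min_x\max_y\;F(x,y):=\frac1m\sum_{i=1}^mF_i(x,y),\qquad F_i(x,y):=\E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).
\end{equation}
Each agent holds $n$ samples, so training is carried out on
\begin{equation}\label{eq:emp}
F_\cS(x,y):=\frac1{mn}\sum_{i=1}^m\sum_{l=1}^nf_i(x,y;\xi_{i,l}).
\end{equation}
The Distributed-SGDA framework of \citet{zhu2024} alternates $K$ local steps of stochastic gradient descent ascent with one step of gossip. It contains Local-SGDA and decentralized SGDA.

That paper gives $x$ and $y$ the same learning rate and treats this as harmless (its Remark~2). Its Theorem~7 then gives a vanishing excess primal risk for losses that satisfy the Polyak-{\L}ojasiewicz (PL) condition in $x$ and are strongly concave in $y$. Other global analyses without convexity take the ascent rate about $\kappa^2$ times larger than the descent rate \citep{lin2020,yang2020}.

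There are good reasons to hope that equal rates work in the PL-SC class. Every stationary point is a global saddle point. The quadratic examples that force unequal rates elsewhere are excluded, because a PL quadratic is convex. If plain descent ascent did cycle, one would expect extragradient or momentum to repair it. We therefore ask:
\begin{center}
\textit{\textbf{Which learning-rate ratios allow PL-SC problems to be solved?}}
\end{center}
The answer is a sharp threshold at $r=\kappa-1$, summarized in Table~\ref{tab}. Extragradient, momentum and similar corrections do not move it.

\medskip
\noindent\textbf{Contribution.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item \textit{An exponential lower bound.} Below the threshold, a PL-SC problem can force a method with a fixed ratio to solve a Brouwer fixed-point problem. This yields an $e^{\Omega(d)}$ lower bound for all such methods, on problems that a larger ratio solves at a dimension-free rate.
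\item \textit{An example in five variables.} Below the threshold, Distributed-SGDA can fail forever, for every network and every number of local steps. The underlying flow has a stable limit cycle. In particular, Theorem~7 of \citet{zhu2024} does not hold as stated for any $\kappa>2$.
\item \textit{A matching guarantee.} At and above the threshold, Distributed-SGDA converges and generalizes. For equal rates and $\kappa\le2$, this recovers the conclusion of that theorem with a different schedule and a better rate.
\end{itemize}

\section{Related Work}

\textbf{Learning-Rate Ratios in Minimax Optimization.} Ratios of order $\kappa^2$ are used by \citet{lin2020} for nonconvex-strongly-concave (NC-SC) problems and by \citet{yang2020} under a two-sided PL condition. \citet{li2022} show that order $\kappa$ is necessary and sufficient for local convergence in the NC-SC case. \citet{yang2022nest} use a degenerate quadratic to show that descent ascent and its adaptive variants fail at small ratios. That quadratic is one ingredient of our construction. \citet{ha2026} proves lower bounds for fixed-ratio SGDA when the PL condition is on the maximizing variable. None of these lower bounds imposes PL on the minimizing variable.

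The closest work is \citet{mourrat2026}. He constructs a two-sided PL function of two scalar variables whose descent-ascent flow does not converge, and shows that convergence does hold locally. Our examples lie in the smaller PL-SC class, reach the exact threshold, and defeat a whole class of algorithms.

\medskip
\noindent\textbf{Generalization under the PL Condition.} \citet{charles2018} and \citet{yang2022dp} derive uniform stability from the PL condition, using an extra assumption on the solutions selected for neighboring datasets. \citet{zhu2024} follow this route in the distributed setting. Our population bound needs no such assumption. One of its steps is the sample-replacement argument for PL minimization of \citet{lei2021}.

\medskip
\noindent\textbf{Fixed Points and Lyapunov Functions.} Hiding a fixed point at the end of a long tube is due to \citet{hirsch1989}. Dimension-free Euclidean constructions appear in \citet{benyamini1983} and \citet{rubinstein2016}. Lemma~\ref{lem:path} is a smooth variant of these, proved here in full. Encoding a vector field $v$ by a payoff of the form $\ip{v(x)}{y-x}$ follows \citet{daskalakis2021}, who treat nonconvex-nonconcave problems with coupled constraints. Our new step is to realize this encoding without constraints, inside the PL-SC class, at the optimal condition number. In the upper bound, adding squared gradients to the payoff follows \citet{brayton1964}, and the small cross term is a standard device of hypocoercivity \citep{villani2009}.

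\section{Problem Formulation}

\subsection{Distributed-SGDA and Ratio-$r$ Methods}

Write $z=(x,y)\in\R^{d_x}\times\R^{d_y}$. For $r>0$, the descent-ascent direction of a function $f$ is
\[
\V_rf:=(-\nabla_xf,\;r\nabla_yf).
\]
Distributed-SGDA starts every agent at $z_i=0$ and repeats two phases for $t=1,\dots,T$.

\smallskip
\noindent\textbf{(1) Local update.} For $k=0,\dots,K-1$, agent $i$ draws $\xi$ uniformly from its own samples, independently of all other draws, and sets $z_i\leftarrow z_i+\eta^t_k\V_rf_i(z_i;\xi)$.

\smallskip
\noindent\textbf{(2) Communication.} The agents simultaneously set $z_i\leftarrow\sum_h\W_{ih}z_h$.

\smallskip
\noindent The output $(x^T,y^T)$ is the average of the $z_i$. Algorithm~1 of \citet{zhu2024} is the case $r=1$.

\begin{defi}[\textbf{Ratio-$r$ method}]\label{def:method}
List the gradient queries of all agents in the order in which they are made, as $(z_s,i_s,\xi_s)$ for $s=1,\dots,Q$, and let $z_{Q+1}$ be the output. The algorithm is a \emph{ratio-$r$ method} if
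\[
z_s\in\operatorname{span}\{\V_rf_{i_{s'}}(z_{s'};\xi_{s'}):s'<s\}\qquad(1\le s\le Q+1).
\]
It is \emph{black-box} if it learns about the losses only through their values and gradients at the queries. It may be randomized.
\end{defi}

\begin{rem}
The coefficients may be large, negative or adaptive. The definition covers any communication pattern, extragradient and optimistic steps, momentum, control variates and gradient tracking, provided both players use the same coefficients up to the factor $r$. It does not cover alternating updates, coordinatewise scaling, projections, or a ratio that changes with time.
\end{rem}

\subsection{Excess Primal Risk}

Let $R(x)=\max_yF(x,y)$ and $R_\cS(x)=\max_yF_\cS(x,y)$. The excess primal population and empirical risks are
\[
\Delta(x):=R(x)-\inf R,\qquad\Delta_\cS(x):=R_\cS(x)-\inf R_\cS .
\]

\subsection{Assumptions and Notations}

\begin{defi}[\textbf{PL-SC class}]
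The class $\cF(L,\mu,\rho)$ consists of the functions $f$ on $\R^{d_x}\times\R^{d_y}$ that have $L$-Lipschitz gradient, are $\mu$-strongly concave in $y$, and satisfy
\[
\tfrac12\|\nabla_xf(x,y)\|^2\ge\rho\big(f(x,y)-\inf\nolimits_{x'}f(x',y)\big)\qquad\text{for all }(x,y).
\]
Smoothness is joint in $(x,y)$, as in \citet{zhu2024}. We put $\kappa=L/\mu$.
\end{defi}

\begin{assumption}[\textbf{Losses}]\label{as:loss}
The samples are independent and the losses are integrable. Each $f_i(\cdot;\xi)$ is $L$-smooth and $\mu$-strongly concave in $y$, and $F_\cS\in\cF(L,\mu,\rho)$ for every dataset $\cS$. For all $z,i,h,\xi,\xi'$,
\[
\|\nabla f_i(0;\xi)\|\le G,\qquad\|\nabla f_i(z;\xi)-\nabla f_h(z;\xi')\|\le2G .
\]
\end{assumption}

\begin{assumption}[\textbf{Mixing matrix}]\label{as:mix}
$\W$ is symmetric and doubly stochastic, and $\lambda:=\|\W-\frac1m\mathbf1\mathbf1^\top\|<1$.
\end{assumption}

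\begin{rem}
The two gradient bounds replace $G$-Lipschitz continuity, which a strongly concave function cannot have on the whole space. We assume PL for $F_\cS$ because it is not preserved by averaging. In our lower bounds every $f_i(\cdot;\xi)$ equals one function $f$. Then each sample loss, $F_\cS$ and $F$ are all PL-SC, and $m,n$ are arbitrary.
\end{rem}

\section{Theoretical Results}

Section~\ref{sec:below} gives the lower bounds, which are proved in Appendices~\ref{app:embed} and~\ref{app:below}. Section~\ref{sec:above} gives the matching guarantee, which is proved in Appendix~\ref{app:above}.

The lower bounds start from one observation. Take $r=\mu=1$. If $f$ is constant on the diagonal $\{y=x\}$, then $\V_1f$ is tangent to the diagonal, and no ratio-$1$ method can leave it. The quadratic $-\frac12\|y-x\|^2$ has this property and has $\kappa=2$. Small perturbations of it put any slow dynamics we like on the diagonal. They are far from PL, so we add one primal coordinate that slopes down to a strongly convex region. We cancel the slope near the diagonal, except where the chosen dynamics almost stop. The PL inequality survives, because wherever the slope is cancelled the other primal coordinates have a nonzero gradient. To leave the diagonal, a method must then find an approximate zero of the chosen vector field.

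\subsection{Below the Critical Ratio}\label{sec:below}

\begin{thm}[\textbf{Lower bound for ratio-$r$ methods}]\label{thm:lower}
Let $0<r<\kappa-1$. There is $\rho>0$, depending only on $(L,\mu,r)$, such that the following hold for every $Q\ge1$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For $d=3Q$ there is a $C^\infty$ function $f\in\cF(L,\mu,\rho)$ on $\R^{d+1}\times\R^d$ on which every ratio-$r$ method with $Q$ queries, even one that knows $f$, has primal output $\hat x$ satisfying
\begin{equation}\label{eq:fail}
\Delta(\hat x)\ge0.99\,\Delta(0).
\end{equation}
\item Let $d$ satisfy $Q\le\frac1{40}e^{d/40000}$. For every black-box ratio-$r$ method with $Q$ queries there is a $C^\infty$ function $f\in\cF(L,\mu,\rho)$ on $\R^{d+1}\times\R^d$ on which \eqref{eq:fail} holds with probability at least $0.99$.
\end{enumerate}
In both parts, $\Delta(0)$, $1/\Delta(0)$ and $\|\nabla f(0)\|$ are bounded in terms of $(L,\mu,r)$. If $1\le r\le\kappa/2-1$, one can take $\rho=c_*L$ with an absolute constant $c_*>0$.
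\end{thm}

\begin{rem}
For $r=1$ and $\kappa=4$, both $L/\mu$ and $L/\rho$ are absolute constants. On these functions every black-box method with equal learning rates needs $e^{\Omega(d)}$ gradients in the worst case. By Theorem~\ref{thm:upper}, tripling the ascent rate makes the cost independent of $d$.
\end{rem}

Theorem~\ref{thm:lower} relies on the iterates staying exactly in a subspace. The next example has fixed dimension, and its flow fails from an open set of starting points.

\begin{thm}[\textbf{Permanent failure of Distributed-SGDA}]\label{thm:cycle}
Let $0<r<\kappa-1$ and $\bar\eta>0$. There are $\rho>0$ and a $C^\infty$ function $f\in\cF(L,\mu,\rho)$ on $\R^3\times\R^2$, with $\Delta(0)>0$, such that:
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item for all $m,n,T,K,\W$ and all learning rates $\eta^t_k\in[0,\bar\eta]$, the iterates of Distributed-SGDA stay in a fixed compact set, and $\Delta(x^T)\ge0.99\,\Delta(0)$;
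\item the flow $\dot z=\V_rf(z)$ has an orbitally asymptotically stable periodic orbit through the origin, on which $\Delta\ge0.99\,\Delta(0)$.
\end{enumerate}
\end{thm}

\begin{rem}
Take $r=1$, any $\kappa>2$ and $\bar\eta=4/\mu$. This includes the schedule $\eta^t_k=4/(\mu(k+1)^\alpha t)$ in Theorem~7 of \citet{zhu2024}. Their Lipschitz and boundedness assumptions hold on any product of balls containing the iterates and the saddle point. Their bound tends to zero as $T,n\to\infty$, but the risk does not. Their supporting Theorem~10 lists two further conditions, and these do not help. One asks for smaller steps, which part~(i) allows. The other is an inequality among $L,\mu,\rho$ that holds, for example, whenever $\mu=1$ and $L=3$.
\end{rem}

\subsection{At and Above the Critical Ratio}\label{sec:above}

\begin{thm}[\textbf{Excess primal population risk}]\label{thm:upper}
Let Assumptions~\ref{as:loss} and~\ref{as:mix} hold, and let $r>0$ satisfy $r\ge\kappa-1$. There are $a_1,a_2,C>0$, depending only on $(G,L,\mu,\rho,r)$, such that Distributed-SGDA with
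\[
\eta^t_k=\frac{a_1}{(t-1)K+k+a_2K/(1-\lambda)}
\]
satisfies, in every dimension,
\[
\E\,\Delta(x^T)\le C\Big(\frac1{mn}+\frac1{mKT}+\frac1{(1-\lambda)^2T^2}\Big).
\]
For each fixed $\cS$, the same bound without the first term holds for $\E\,\Delta_\cS(x^T)$.
\end{thm}

\noindent\textbf{\textit{Local-SGDA}} ($\lambda=0$): the risk is $\mathcal O(\frac1{mn}+\frac1{mKT}+\frac1{T^2})$, which does not grow with $K$.

\smallskip
\noindent\textbf{\textit{Decentralized-SGDA}} ($K=1$): the risk is $\mathcal O(\frac1{mn}+\frac1{mT}+\frac1{(1-\lambda)^2T^2})$.

\begin{rem}
The endpoint $r=\kappa-1$ needs the PL condition even for stationarity. The function $-\frac\mu2(y-\sqrt r\,x)^2$ of \citet{yang2022nest} has $\kappa=1+r$, and its gradient is constant along every ratio-$r$ trajectory.
\end{rem}

\section{Conclusion}

Over the PL-SC class, the critical ratio of ascent rate to descent rate is exactly $\kappa-1$.

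\smallskip
\noindent\textbf{One learning rate or two?} One rate gives a guarantee for every $\rho>0$ if and only if $\kappa\le2$.

\smallskip
\noindent\textbf{Can a better method replace the second rate?} No method within Definition~\ref{def:method} can. Below the threshold, more communication, more data and better linear combinations of the same directions give no dimension-free guarantee.

\smallskip
\noindent\textbf{What remains open?} Our PL constant tends to zero as $r$ approaches $\kappa-1$. For fixed $\rho\le c_*L$ and $\kappa\ge4$, we show failure on $[1,\kappa/2-1]$ and success on $[\kappa-1,\infty)$. We do not determine the exact threshold as a function of $\rho$.

\appendix

\section{Preliminary}

\subsection{Notation}

Norms of vectors are Euclidean, and norms of derivatives are operator norms. Fix a nondecreasing $C^\infty$ function $\theta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\beta(s)=1-\theta(2s-1)$, so that $\beta(s)=1$ for $s\le\frac12$ and $\beta(s)=0$ for $s\ge1$.

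A $C^\infty$ map $\Psi:\R^d\to\R^d$ is \emph{$M$-regular} if $\Psi(p)=0$ for $\|p\|\ge4$ and $\|\Psi\|,\|D\Psi\|,\|D^2\Psi\|\le M$ everywhere.

\subsection{Technical Tools}

We use three standard facts.
\begin{enumerate}[label=(T\arabic*),itemsep=2pt]
\item If $g$ has Lipschitz gradient and is $\rho$-PL, its gradient flow from $x$ converges to a minimizer $x'$ with $\|x-x'\|^2\le\frac2\rho(g(x)-\min g)$ \citep{karimi2016}.
\item If $u$ is uniform on the unit sphere of $\R^d$, $\|e\|\le1$ and $0<s<1$, then $\Pr(\ip ue\ge s)\le e^{-ds^2/2}$ \citep{ball1997}.
\item A periodic orbit of a smooth autonomous system is orbitally asymptotically stable if all but one of its Floquet exponents have negative real part \citep[Chapter~12]{teschl2012}.
\end{enumerate}

\subsection{An Important Lemma}

\begin{lem}\label{lem:basic}
Let $f\in\cF(L,\mu,\rho)$, $R_f(x)=\max_yf(x,y)$ and $\Phi_f(y)=\min_xf(x,y)$. Let $y^*$ maximize $\Phi_f$, and put $f^*=\Phi_f(y^*)$. At any point $(x,y)$ with gradient $(g,h)$,
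\[
f-\frac{\|g\|^2}{2\rho}\le\Phi_f(y)\le f^*-\frac\mu2\|y-y^*\|^2\le f^*\le\inf R_f\le R_f(x)\le f+\frac{\|h\|^2}{2\mu}.
\]
In particular, each of $|f-f^*|$, $\frac\mu2\|y-y^*\|^2$, $R_f(x)-\inf R_f$ and $\inf R_f-\Phi_f(y)$ is at most $\frac{\|g\|^2}{2\rho}+\frac{\|h\|^2}{2\mu}$.
\end{lem}

\begin{proof}
The first inequality is the PL condition. The function $\Phi_f$ is finite, and it is $\mu$-strongly concave as an infimum of such functions. This gives the existence of $y^*$ and the second inequality. Weak duality gives $f^*\le\inf R_f$. The last inequality is strong concavity.
\end{proof}

\section{Embedding a Vector Field in a PL-SC Problem}\label{app:embed}

The primal variable is now $(p,w)\in\R^d\times\R$ and the dual variable is $y\in\R^d$. For $\alpha\in[0,1]$ let
\[
q_\alpha(p,y)=-\alpha\ip p{y-p}-\tfrac12\|y-p\|^2 .
\]
Then $q_0=-\frac12\|y-p\|^2$, $q_1=\frac12\|p\|^2-\frac12\|y\|^2$ and $q_\alpha=(1-\alpha)q_0+\alpha q_1$.

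\begin{lem}[\textbf{Embedding}]\label{lem:embed}
Let $\varepsilon\in(0,\frac12)$ and $M\ge2$. There is $\delta_0=\delta_0(\varepsilon,M)>0$ with the following property. For each $\delta\in(0,\delta_0]$ there are $\rho_0>0$ and $\Lambda\ge100$, depending only on $(\varepsilon,M,\delta)$, such that for every $d$ and every $M$-regular $\Psi$ on $\R^d$ some $C^\infty$ function $\tilde f(p,w,y)$ satisfies:
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item At each point, $\|\nabla^2\tilde f-\nabla^2q_\alpha\|\le\varepsilon$ for some $\alpha\in[0,1]$. Also $\|\nabla\tilde f(0)\|\le2$.
\item $\tilde f(\cdot,\cdot,y)$ is $\rho_0$-PL for every $y$.
\item $\tilde f(p,0,p)=\Lambda$ for all $p$. If $\|\Psi(p)-p\|\ge1/M$, then
\[
\V_1\tilde f(p,0,p)=(v(p),0,v(p)),\qquad v(p):=\delta\Psi(p)-\alpha(p,p)\,p .
\]
The scalar function $\alpha(\cdot,\cdot)$ does not depend on $\Psi$, and $\alpha(p,p)=\delta$ for $\|p\|\le4$.
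\item The function $\tilde R=\max_y\tilde f$ satisfies $\min\tilde R=0$, $\tilde R(p,0)\ge\Lambda$ for all $p$, and $\tilde R(0,0)\le\Lambda+1$.
\end{enumerate}
\end{lem}

\begin{proof}
Here $C$ denotes absolute constants. No parameter below depends on $d$ or on the particular $\Psi$.

\smallskip
\textit{Step 1: the dynamics on the diagonal.} For $A\ge1$ put
\begin{align*}
\alpha(p,y)&=\delta+(1-\delta)\,\theta\big(A^{-1}\log(\|(p,y)\|/8)\big),\\
\tilde f_0(p,y)&=q_{\alpha(p,y)}(p,y)+\delta\,\beta(\|y-p\|^2)\ip{\Psi(p)}{y-p},
\end{align*}
with $\alpha(0,0)=\delta$. The function $\alpha$ equals $\delta$ on the ball of radius $8$ and equals $1$ outside the ball of radius $8e^A$. For $j=1,2$, its $j$-th derivative has norm at most $C/(A\|(p,y)\|^j)$. Since $\alpha$ multiplies a quadratic form, the terms of $\nabla^2\tilde f_0$ that contain derivatives of $\alpha$ have norm at most $C/A$. The second summand of $\tilde f_0$ has Hessian of norm at most $CM\delta$. Choose $A$ large and $\delta_0\le1/M$ small, so that
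\begin{equation}\label{eq:hess0}
\big\|\nabla^2\tilde f_0(p,y)-\nabla^2q_{\alpha'}\big\|\le\varepsilon/2\qquad\text{for the number }\alpha'=\alpha(p,y).
\end{equation}
In particular $\|\nabla^2\tilde f_0\|\le3$. The difference $\tilde f_0-q_1$ vanishes outside the ball of radius $8e^A$. Hence it and its gradient are bounded by some $B=B(\varepsilon,M)$.

On the diagonal, $\tilde f_0=0$ and $\nabla_y\tilde f_0=-\nabla_p\tilde f_0=v(p)$. Treating $\|p\|\le4$ and $\|p\|>4$ separately gives
\begin{equation}\label{eq:vlow}
\|v(p)\|\ge\delta\|\Psi(p)-p\|\qquad\text{for all }p.
\end{equation}

\textit{Step 2: the extra coordinate.} Let $a=\delta/(12M)$, $b(w)=w\beta(w^2)$ and
\[
\chi(p,y)=\big(1-\beta(M^2\|\Psi(p)-p\|^2)\big)\,\beta(\|y-p\|^2/a^2).
\]
The first two derivatives of $\chi$ are bounded in terms of $(M,\delta)$, and $\chi(p,p)=1$ when $\|\Psi(p)-p\|\ge1/M$. If $\chi(p,y)\ne0$, then $\|\Psi(p)-p\|\ge1/(2M)$ and $\|y-p\|\le a$. By \eqref{eq:vlow} and $\|\nabla^2\tilde f_0\|\le3$,
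\begin{equation}\label{eq:supp}
\chi(p,y)\ne0\quad\Longrightarrow\quad\|\nabla_p\tilde f_0(p,y)\|\ge\frac\delta{2M}-3a=3a .
\end{equation}
Choose $\sigma\in(0,1]$ so that $\sigma b\chi$ and its first two derivatives are bounded by $\min\{a,\varepsilon/4\}$. Let $\vartheta(w)=\theta(4w/w_*-1)$, where $w_*\ge8$ is so large that
\begin{equation}\label{eq:wstar}
B|\vartheta'|\le\frac\sigma4,\qquad B(2|\vartheta'|+|\vartheta''|)+\frac\sigma{w_*}\le\frac\varepsilon4,\qquad\frac{\sigma w_*}8\ge B+25 .
\end{equation}
Define
\[
P(w)=\frac{\sigma}{2w_*}(w-w_*)^2,\qquad
Z=(1-\vartheta(w))(\tilde f_0-q_1)+\sigma b(w)\chi,\qquad
\tilde f=q_1+P+Z,
\]
and $\Lambda=P(0)=\sigma w_*/2\ge100$. We have $|Z|\le B+1$ and $\|\nabla Z\|\le B+2$. Both $Z$ and $\nabla Z$ vanish for $w\ge w_*/2$.

\smallskip
\textit{Step 3: parts (a) and (c).} By the choice of $\sigma$ and \eqref{eq:wstar}, $\nabla^2\tilde f$ is within $\varepsilon/2$ of $(1-\vartheta)\nabla^2\tilde f_0+\vartheta\nabla^2q_1$. With \eqref{eq:hess0}, this proves the Hessian bound. For $|w|\le1$ we have $\tilde f=\tilde f_0+P+\sigma b\chi$. Since $b(0)=0$, $b'(0)=1$ and $P'(0)=-\sigma$,
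\[
\tilde f(p,0,p)=\Lambda,\qquad\nabla\tilde f(p,0,p)=\big(-v(p),\;\sigma(\chi(p,p)-1),\;v(p)\big).
\]
This proves (c). It also gives $\|\nabla\tilde f(0)\|\le2$, because $\|v(0)\|\le\delta M\le1$.

\smallskip
\textit{Step 4: part (b).} Fix $y$ and put
\[
e(p,w):=\tilde f(p,w,y)+\tfrac12\|y\|^2=\tfrac12\|p\|^2+P+Z .
\]
For $w\le w_*/2$ we have $P\ge\sigma w_*/8\ge B+1$, so $|Z|\le P$ everywhere. Thus $e\ge0=e(0,w_*)$. Since $2P=(w_*/\sigma)(P')^2$,
\begin{equation}\label{eq:eup}
e\le\tfrac12\|p\|^2+2P\le\frac{w_*}\sigma\|(p,P')\|^2 .
\end{equation}
For $w\ge w_*/2$ we have $\nabla e=(p,P')$. For $w<w_*/2$ we claim that $\|\nabla e\|\ge c_1:=\min\{2a,\sigma/4\}$. If $|w|\le1$ and $\chi(p,y)\ne0$, then \eqref{eq:supp} gives $\|\nabla_pe\|\ge3a-a$. Otherwise $b'(w)\chi(p,y)=0$, and
\[
|\partial_we|\ge|P'|-B|\vartheta'|\ge\sigma/2-\sigma/4 .
\]
This proves the claim. As $\nabla e-(p,P')$ has norm at most $B+2$, we obtain everywhere
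\[
\|(p,P')\|\le\Big(1+\frac{B+2}{c_1}\Big)\|\nabla e\| .
\]
Together with \eqref{eq:eup}, this is the PL inequality with $\rho_0=\frac\sigma{2w_*}(1+\frac{B+2}{c_1})^{-2}$.

\smallskip
\textit{Step 5: part (d).} We have $\tilde R(p,w)\ge\tilde f(p,w,0)\ge0$, and $\tilde f(0,w_*,y)=-\frac12\|y\|^2$ gives $\tilde R(0,w_*)=0$. Next, $\tilde R(p,0)\ge\tilde f(p,0,p)=\Lambda$. By (a), $\tilde f$ is $\frac12$-strongly concave in $y$, so $\tilde R(0,0)\le\Lambda+\|v(0)\|^2\le\Lambda+1$.
\end{proof}

\begin{lem}[\textbf{Rescaling}]\label{lem:scale}
Let $0<r<\kappa-1$. Choose $\varepsilon\in(0,\frac12)$ with $(1+r)\frac{1+\varepsilon}{1-\varepsilon}\le\kappa$, and let $\mu'=\mu/(1-\varepsilon)$. With $\tilde f$ from Lemma~\ref{lem:embed}, put
\[
f(x,y)=\mu'\tilde f(\sqrt r\,x,y).
\]
Then $f\in\cF(L,\mu,\mu'r\rho_0)$. In the coordinates $(p,w)=\sqrt r\,x$, the field $\V_rf$ becomes $\mu'r\,\V_1\tilde f$. Every point of the linear subspace
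\[
\mathcal E:=\{w=0,\ y=p\}
\]
has $\Delta\ge0.99\,\Delta(0)$, and $\mu'\Lambda\le\Delta(0)\le\mu'(\Lambda+1)$.
\end{lem}

\begin{proof}
Let $\Sigma=\operatorname{diag}(\sqrt r\,I,I)$, so that $\nabla^2f=\mu'\Sigma\nabla^2\tilde f\,\Sigma$. We have $\|\Sigma\nabla^2q_0\Sigma\|=1+r$ and $\|\Sigma\nabla^2q_1\Sigma\|=\|\Sigma\|^2=\max\{1,r\}$. By (a),
\[
\|\nabla^2f\|\le\mu'(1+r)(1+\varepsilon)\le L,\qquad\nabla^2_{yy}f\preceq-\mu'(1-\varepsilon)I=-\mu I .
\]
The PL constant and the formula for the field follow from the chain rule. The risk bounds follow from (d) and $\Lambda/(\Lambda+1)\ge0.99$.
\end{proof}

\section{Proof below the Critical Ratio}\label{app:below}

\subsection{A Smooth Map with a Hidden Fixed Point}

Call unit vectors $u_1,\dots,u_N\in\R^d$ \emph{separated} if $|\ip{u_i}{u_j}|\le1/100$ for $i\ne j$. For $\|p\|\le2$, let $\prog(p)$ be the largest $i$ with $\ip p{u_i}\ge0.4$. Set $\prog(p)=0$ if there is no such $i$ or if $\|p\|>2$.

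\begin{lem}\label{lem:path}
There is an absolute constant $M\ge200$ and a rule that assigns to each separated sequence $u_1,\dots,u_N$ an $M$-regular map $\Psi_N$, with values in $\operatorname{span}\{u_1,\dots,u_N\}$, such that the following holds. If $\prog(p)\le l\le N-3$, then
\[
\Psi_N(p)=\Psi_{l+3}(p)\qquad\text{and}\qquad\|\Psi_N(p)-p\|\ge1/200,
\]
where $\Psi_{l+3}$ is the map assigned to $u_1,\dots,u_{l+3}$.
\end{lem}

\begin{proof}
Put $a=1/100$ and $u_0=0$. For $0\le j<N$, call $[u_j,u_{j+1}]$ edge $j$. Let $\Gamma$ be the union of the edges and let $D(p)$ be the distance from $p$ to $\Gamma$. Parametrize $\Gamma$ smoothly by
\[
\gamma(j+s)=(1-\theta(s))u_j+\theta(s)u_{j+1}\qquad(0\le s\le1),
\]
with $\gamma=0$ on $(-\infty,0]$ and $\gamma=u_N$ on $[N,\infty)$. If $p$ is within $8a$ of edge $j$, then
\begin{equation}\label{eq:edge}
\ip p{u_i}\le0.09\ \text{ for }i\notin\{j,j+1\},\qquad
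\max_{i\in\{j,j+1\}}\ip p{u_i}\ge0.41\ \text{ if }j\ge1 .
\end{equation}
So at most two edges are within $8a$ of $p$, and their indices differ by at most one.

\smallskip
\textit{Construction.} Mark $201$ equally spaced points on each edge, including its endpoints. Label each marked point $q$ by the index $j(q)$ of its edge, counting shared vertices twice. Every point of $\Gamma$ is within $a/2$ of a marked point. Define
\[
\Omega_\varrho(p)=1-\prod_q\Big(1-\beta\big(\|p-q\|^2/\varrho^2\big)\Big),\qquad
\iota(p)=\frac{\sum_qj(q)\,\beta(\|p-q\|^2/(8a)^2)}{\sum_q\beta(\|p-q\|^2/(8a)^2)} .
\]
The function $\Omega_{2a}$ is $1$ where $D\le a/2$ and $0$ where $D\ge2a$. The function $\Omega_{4a}$ is $1$ where $D\le2a$ and $0$ where $D\ge4a$. Where $D<5a$, the denominator of $\iota$ is at least $1$, and $|\iota(p)-j|\le1$ for any nearest edge $j$. Set
\[
\Psi_N(p)=\Omega_{4a}(p)\;\gamma\big(\iota(p)-3+6\,\Omega_{2a}(p)\big)\quad\text{if }D(p)<5a,
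\]
and $\Psi_N(p)=0$ otherwise. This map is $C^\infty$ and vanishes for $\|p\|\ge1.04$. At any $p$, at most $402$ marked points contribute, and their labels differ by at most one. So the first two derivatives of $\Omega_{2a}$, $\Omega_{4a}$ and $\iota$ are bounded by absolute constants where $D<5a$. The same is true of $\gamma$. Hence $\Psi_N$ is $M$-regular for an absolute $M$.

\smallskip
\textit{Locality.} Let $\prog(p)\le l\le N-3$. By \eqref{eq:edge}, every edge within $8a$ of $p$ has index at most $l$. Only these edges enter $\Omega_{2a}(p)$, $\Omega_{4a}(p)$ and $\iota(p)$, and the argument of $\gamma$ is at most $l+3$. Thus $\Psi_N(p)=\Psi_{l+3}(p)$.

\smallskip
\textit{Displacement.} Let $j$ be a nearest edge to $p$. There are four cases.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item $D\le a/2$. Then $\Psi_N(p)=\gamma(\iota+3)$ with $j+2\le\iota+3\le N$. So $\ip{\Psi_N(p)}{u_i}\ge0.49$ for some $i\ge j+2$, whereas $\ip p{u_i}\le0.09$.
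\item $a/2<D\le2a$. Then $\Psi_N(p)\in\Gamma$, so $\|\Psi_N(p)-p\|\ge D$.
\item $2a<D<4a$ and $j\ge1$. Then $\Psi_N(p)=\Omega_{4a}\gamma(\iota-3)$ lies in the convex hull of $u_0,\dots,u_{j-1}$. Its inner products with $u_j$ and $u_{j+1}$ are at most $0.01$, whereas $p$ has inner product at least $0.41$ with one of them.
\item $D\ge4a$, or $2a<D<4a$ and $j=0$. Then $\Psi_N(p)=0\in\Gamma$, so $\|\Psi_N(p)-p\|\ge D$.
\end{itemize}
In every case $\|\Psi_N(p)-p\|\ge a/2$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $N=3Q$. Given a separated sequence, build $f$ from $\Psi_N$ by Lemmas~\ref{lem:embed} and~\ref{lem:scale}, with $\delta=\delta_0$. Since $M$ is absolute, the PL constant and the bounds on $\Delta(0)$ and $\|\nabla f(0)\|$ depend only on $(L,\mu,r)$. By Lemma~\ref{lem:scale}, it suffices to show that the output lies in $\mathcal E$. We work in the coordinates $(p,w,y)$.

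Lemmas~\ref{lem:embed}(c) and~\ref{lem:path} give the following for $1\le s\le Q$. At a point $(p,0,p)$ with $\prog(p)\le3(s-1)$, the value of $f$ is $\mu'\Lambda$ and the descent-ascent direction is
\begin{equation}\label{eq:answer}
\mu'r\,(v,0,v)\in\mathcal E,\qquad v=\delta\Psi_{3s}(p)-\alpha(p,p)\,p .
\end{equation}

(i) Let $u_1,\dots,u_N$ be the standard basis of $\R^d$. By induction using \eqref{eq:answer}, $z_s=(p_s,0,p_s)$ with $p_s\in\operatorname{span}\{u_1,\dots,u_{3(s-1)}\}$ for all $s\le Q+1$. So the output lies in $\mathcal E$.

(ii) Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere, and fix the random seed of the method. Simulate the method by answering its $s$-th query $(p_s,0,p_s)$ with the value $\mu'\Lambda$ and the gradient determined by \eqref{eq:answer}. Stop the simulation if the method makes no query in $\mathcal E$, or if $u_1,\dots,u_{3s}$ are not separated when the answer is needed. Set all undefined $p_s$ to zero. In this simulation, $p_s$ depends only on $u_1,\dots,u_{3(s-1)}$.

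Call the draw \emph{good} if $u_1,\dots,u_N$ are separated and $\prog(p_s)\le3(s-1)$ for all $s\le Q$. By (T2) and a union bound, the draw fails to be good with probability at most
\[
N^2e^{-d/20000}+QNe^{-d/50}\le12\,Q^2e^{-d/20000}<0.01 .
\]
On a good draw, the simulation coincides with the true run on $f$. Indeed, suppose the first $s-1$ answers agree. Then the true $s$-th query lies in $\mathcal E$ by Definition~\ref{def:method} and equals the simulated one, so \eqref{eq:answer} is its true answer. All $Q$ directions therefore lie in $\mathcal E$, and so does the output. By Fubini's theorem, some fixed separated sequence is good for a set of seeds of probability at least $0.99$.

Finally, let $1\le r\le\kappa/2-1$. Apply the construction with $\mu$ replaced by $L/(2(1+r))\ge\mu$ and with $\varepsilon=1/3$. Then $\rho_0$ is absolute, and the PL constant is $\frac{3Lr}{4(1+r)}\rho_0\ge\frac38\rho_0L$.
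\end{proof}

\subsection{Proof of Permanent Failure}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cycle}}]
Let $d=2$, let $J$ be the rotation by a right angle, and write $s=p-(1,0)$. The map
\[
\Psi(p)=\beta(\|s\|^2/8)\,\big(p+(1-\|s\|^2)s+Js\big)
\]
is $M$-regular for some absolute $M\ge2$. Build $f$ from it with $\delta=\min\{\delta_0,1/(8\bar\eta\mu'r)\}$. In a neighborhood of the annulus $1\le\|s\|^2\le2$ we have $\|\Psi(p)-p\|>1/M$ and
\[
v(p)=\delta\big((1-\|s\|^2)s+Js\big).
\]

(i) All agents have the same loss and the same starting point, so their iterates coincide and communication changes nothing. The origin lies in $\mathcal E$ and has $\|s\|=1$. Consider a point of $\mathcal E$ with $\nu=\|s\|^2\in[1,2]$. A step with rate $\eta\le\bar\eta$ stays in $\mathcal E$ and changes $\nu$ to
\[
\nu'=\nu\big((1-h(\nu-1))^2+h^2\big),\qquad h=\eta\mu'r\delta\in[0,\tfrac18].
\]
We have $\nu'\ge\nu-2h\nu(\nu-1)\ge1$. We also have $\nu'\le\nu+2h\nu(h-(\nu-1))$. This is at most $\nu$ if $\nu-1\ge h$, and at most $1+h+4h^2\le2$ otherwise. So the iterates stay in $\mathcal E$ with $\nu\in[1,2]$, and Lemma~\ref{lem:scale} gives the risk bound.

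(ii) The circle $\{(p,0,p):\|s\|=1\}\subset\mathcal E$ is a periodic orbit through the origin. Near it, with $e=y-p$,
\[
\tilde f=\Lambda+\ip{v(p)}e-\tfrac12\|e\|^2+\frac\sigma{2w_*}w^2 .
\]
After rescaling time by $\mu'r$, the flow is
\[
\dot p=v(p)-(I+Dv(p)^\top)e,\qquad\dot e=Dv(p)^\top e,\qquad\dot w=-\frac\sigma{w_*}w .
\]
On the circle $Dv=\delta(J-2ss^\top)$. Linearize along the orbit and pass to the frame that rotates with $s$. The system then has constant coefficients and is block triangular, with diagonal blocks
\[
-2\delta\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
-2\delta\begin{pmatrix}1&-1\\1&0\end{pmatrix},\qquad-\frac\sigma{w_*}.
\]
The Floquet exponents are $0$, $-2\delta$, $-\delta(1\pm i\sqrt3)$ and $-\sigma/w_*$. Fact (T3) completes the proof.
\end{proof}

\section{Proof at and above the Critical Ratio}\label{app:above}

From now on, $C$ denotes constants that depend only on $(G,L,\mu,\rho,r)$.

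\subsection{Convergence of the Flow}

\begin{lem}\label{lem:flow}
Let $f\in\cF(L,\mu,\rho)$, and let $r>0$ satisfy $r\ge\kappa-1$. There are $C_0\ge1$ and $c_0>0$, depending only on $(L,\mu,\rho,r)$, such that every solution of $\dot z=\V_rf(z)$ satisfies
\[
\|\nabla f(z(s))\|\le C_0e^{-c_0s}\|\nabla f(z(0))\|\qquad(s\ge0).
\]
\end{lem}

\begin{proof}
Divide $f$ by $\mu$ and enlarge $L$ if necessary, so that $\mu=1$ and $L=1+r$. Write $u=(g,h)=\nabla f(z(s))$, which is locally Lipschitz in $s$. For almost every $s$,
\[
\dot u=H\dot z\quad\text{for some symmetric}\quad H=\begin{pmatrix}A&B\\B^\top&-D\end{pmatrix}\quad\text{with }\|H\|\le L,\ D\succeq I .
\]
To see this, note that these matrices form a compact convex set. For a mollification of $f$, each gradient difference $\nabla f(z')-\nabla f(z)$ equals $H(z'-z)$ with $H$ in the set. By compactness, this passes to $f$ and then to the derivative $\dot u$.

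Thus $\dot g=-Ag+rBh$, $\dot h=-B^\top g-rDh$ and $\dot f=-\|g\|^2+r\|h\|^2$. With $f^*$ and $y^*$ from Lemma~\ref{lem:basic}, define
\[
V_0=(1+r)(f-f^*)+\tfrac12\|g\|^2+\tfrac{r+2}2\|h\|^2 .
\]
Then
\begin{align*}
\dot V_0&=-(1+r)\|g\|^2+r(1+r)\|h\|^2-\ip g{Ag}-2\ip g{Bh}-r(r+2)\ip h{Dh}\\
&=-\ip u{(H+LI)u}-L^2\ip h{(D-I)h}.
\end{align*}
The same two matrices control $\dot h$, because
\[
\dot h=-[(H+LI)u]_y-L(D-I)h .
\]
Since $0\preceq H+LI\preceq2LI$ and $0\preceq D-I\preceq LI$,
\[
\|\dot h\|^2\le4L\ip u{(H+LI)u}+2L^3\ip h{(D-I)h}\le-4L\dot V_0 .
\]
Next put $V_1=f-f^*-2\ip h{y-y^*}$, so that
\[
\dot V_1=-\|g\|^2-r\|h\|^2-2\ip{\dot h}{y-y^*}.
\]
Lemma~\ref{lem:basic} gives $f-f^*\ge-\frac12\|h\|^2$, hence $V_0\ge\frac12\|u\|^2$. It also bounds $V_0$, $|V_1|$ and $\|y-y^*\|^2$ by $C\|u\|^2$. For $V=V_0+\varepsilon V_1$ we get
\begin{align*}
\dot V&\le-\frac{\|\dot h\|^2}{4L}+2\varepsilon\|\dot h\|\,\|y-y^*\|-\varepsilon\min\{1,r\}\|u\|^2\\
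&\le\big(4LC\varepsilon^2-\varepsilon\min\{1,r\}\big)\|u\|^2 .
\end{align*}
For small $\varepsilon>0$, we have $\frac14\|u\|^2\le V\le2C\|u\|^2$ and $\dot V\le-\frac\varepsilon2\min\{1,r\}\|u\|^2$. The claim follows from Gr\"onwall's inequality.
\end{proof}

\subsection{Proof of Optimization Error}

The function $V$ above need not be smooth. We therefore compare the algorithm with the flow over time windows of fixed length.

\begin{lem}\label{lem:opt}
In the setting of Theorem~\ref{thm:upper}, for every dataset $\cS$,
\[
\E\,\Delta_\cS(x^T)\le C\Big(\frac1{mKT}+\frac1{(1-\lambda)^2T^2}\Big).
\]
\end{lem}

\begin{proof}
Put $\tau=K/(1-\lambda)$ and $\bar r=\max\{1,r\}$. Number the local steps by $j=(t-1)K+k$, so that $\eta_j=a_1/(j+a_2\tau)$. Choose $s_0>0$ with $C_0e^{-c_0s_0}\le\frac14$, and let $a_1=2(s_0+1)$. Take $a_2\ge\max\{a_1,2(\bar rLa_1+1)\}$, so that $\eta_0\le1$. We increase $a_2$ once more below.

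\smallskip
\textit{Consensus.} Let $\bar z_j$ be the average iterate before step $j$, and let $e_j$ be the root mean square distance of the agents from it. A local step turns $e_j$ into at most $(1+\bar rL\eta_j)e_j+2\bar rG\eta_j$. Communication preserves the average and multiplies this distance by at most $\lambda\le e^{-(1-\lambda)}$. The choice of $a_2$ gives
\[
(1+\bar rL\eta_0)^K\,\eta_j/\eta_{j+K}\le e^{(1-\lambda)/2}.
\]
So, if a round starts at step $j$,
\[
e_{j+K}/\eta_{j+K}\le e^{-(1-\lambda)/2}\big(e_j/\eta_j+2\bar rGK\big).
\]
Since $e_0=0$, we get $e_j\le4\bar rG\tau\eta_j$ at the start of each round, and $e_j\le10\bar rG\tau\eta_j$ at every step. Therefore
\[
\bar z_{j+1}=\bar z_j+\eta_j\big(\V_rF_\cS(\bar z_j)+\nu_j+b_j\big),\qquad\|b_j\|\le C\tau\eta_j .
\]
Here $\nu_j$ is the average of the $m$ independent sampling errors at $\bar z_j$. The $\nu_j$ are martingale differences with $\E\|\nu_j\|^2\le4\bar r^2G^2/m$.

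\smallskip
\textit{One window.} Put
\[
U_j=(\E\|\nabla F_\cS(\bar z_j)\|^2)^{1/2},\qquad\omega_j=\sqrt{\eta_j/m}+\tau\eta_j .
\]
Fix $j$, let $z(\cdot)$ be the flow of $\V_rF_\cS$ started at $\bar z_j$, and let $\zeta_l=\sum_{j\le i<l}\eta_i$. By Lemma~\ref{lem:flow}, the flow has speed at most $C\|\nabla F_\cS(\bar z_j)\|$. Its increment over $[\zeta_i,\zeta_{i+1}]$ thus differs from $\eta_i\V_rF_\cS(z(\zeta_i))$ by at most $C\eta_i^2\|\nabla F_\cS(\bar z_j)\|$.

Suppose $\zeta_l\le s_0+1$, so that $\sum_{j\le i<l}\eta_i^2\le(s_0+1)\eta_j$. Then $d_l:=(\E\|\bar z_l-z(\zeta_l)\|^2)^{1/2}$ satisfies
\[
d_l\le\bar rL\sum_{j\le i<l}\eta_id_i+C(\omega_j+\eta_jU_j).
\]
The discrete Gr\"onwall inequality gives $d_l\le C(\omega_j+\eta_jU_j)$. With Lemma~\ref{lem:flow},
\begin{equation}\label{eq:window}
U_l\le\big(C_0e^{-c_0\zeta_l}+C_1\eta_j\big)U_j+C_1\omega_j,
\end{equation}
where $C_1$ does not depend on $a_2$. Increase $a_2$ so that $C_1\eta_0\le C_1a_1/a_2\le\frac14$. Also $\zeta_l\ge a_1\log(\eta_j/\eta_l)$, so $\omega_j\le\sqrt e\,\omega_l$.

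\smallskip
\textit{All windows.} Split the steps into consecutive windows whose learning rates sum to a number in $[s_0,s_0+1]$, followed by at most one shorter window. Across a full window from $j$ to $l$, \eqref{eq:window} gives
\[
U_l/\omega_l\le\tfrac{\sqrt e}2\,U_j/\omega_j+\sqrt e\,C_1 .
\]
Since $\sqrt e/2<1$ and $U_0/\omega_0\le Ga_2/a_1$, these ratios stay bounded by $C$. Applying \eqref{eq:window} to the last window gives $U_{KT}\le C\omega_{KT}$. By Lemma~\ref{lem:basic}, $\E\,\Delta_\cS(x^T)\le CU_{KT}^2$. The claim follows from $\eta_{KT}\le a_1/(KT)$.
\end{proof}

\subsection{Proof of Population Risk}

\begin{lem}\label{lem:pop}
Under Assumption~\ref{as:loss}, the output $\hat x$ of any randomized algorithm satisfies
\[
\E\,\Delta(\hat x)\le C\Big(\E\,\Delta_\cS(\hat x)+\frac1{mn}\Big).
\]
\end{lem}

\begin{proof}
Let $N=mn$, $\Phi(y)=\inf_xF(x,y)$ and $\Phi_\cS(y)=\min_xF_\cS(x,y)$. At a fixed point $z$, $\E\|\nabla F_\cS(z)-\nabla F(z)\|^2\le4G^2/N$. Averaging the PL inequality for $F_\cS$ gives
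\begin{equation}\label{eq:apl}
\Phi(y)\ge\E\,\Phi_\cS(y)\ge F(x,y)-\frac1{2\rho}\Big(\|\nabla_xF(x,y)\|^2+\frac{4G^2}N\Big).
\end{equation}
So $\Phi$ is finite and strongly concave. Let $y^*$ be its maximizer and put $e(x)=F(x,y^*)-\Phi(y^*)\ge0$.

\smallskip
\textit{Reduction to $e$.} Smoothness gives $\|\nabla_xF(x,y^*)\|^2\le2Le(x)$. Let $h=\nabla_yF(x,y^*)$. Apply \eqref{eq:apl} at $y=y^*+sh$ and use $\Phi(y)\le\Phi(y^*)\le F(x,y^*)$ to get
\[
\Big(s-\frac L2s^2-\frac{L^2}\rho s^2\Big)\|h\|^2\le\frac{2Le(x)+2G^2/N}\rho .
\]
Take $s=1/(L+2L^2/\rho)$. Since $\Phi(y^*)\le\inf R$, we obtain for every $x$
\begin{equation}\label{eq:reduce}
\|\nabla F(x,y^*)\|^2\le C\Big(e(x)+\frac1N\Big),\qquad
\Delta(x)\le e(x)+\frac{\|h\|^2}{2\mu}\le C\Big(e(x)+\frac1N\Big).
\end{equation}

\textit{A nearby empirical minimizer.} Fix a nonrandom $x^\circ$ with $e(x^\circ)\le1/N$. By \eqref{eq:reduce}, $\E\|\nabla F_\cS(x^\circ,y^*)\|^2\le C/N$. Lemma~\ref{lem:basic}, applied to $F_\cS$ at this point, gives $\E[\inf R_\cS-\Phi_\cS(y^*)]\le C/N$. Since $F_\cS(\hat x,y^*)\le R_\cS(\hat x)$, fact (T1) provides a minimizer $x_\cS$ of $F_\cS(\cdot,y^*)$ with
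\[
\E\|\hat x-x_\cS\|^2\le C\big(\E\,\Delta_\cS(\hat x)+1/N\big).
\]

\textit{Replacing one sample.} This step follows \citet{lei2021}. Let $\cS'$ be $\cS$ with $\xi_{i,l}$ replaced by an independent copy. Then $\|\nabla_xF_{\cS'}(x_\cS,y^*)\|\le2G/N$, so
\[
F_{\cS'}(x_\cS,y^*)-\Phi_{\cS'}(y^*)\le\frac{2G^2}{\rho N^2}.
\]
We have $\E\,\Phi_{\cS'}(y^*)=\E\,\Phi_\cS(y^*)=\E\,F_\cS(x_\cS,y^*)$. Hence the left side has expectation $\frac1N\E[F_i(x_\cS,y^*)-f_i(x_\cS,y^*;\xi_{i,l})]$. Summing over $(i,l)$ and using $\E\,\Phi_\cS\le\Phi$ gives $\E\,e(x_\cS)\le2G^2/(\rho N)$.

Finally, $e$ is nonnegative and $L$-smooth, so $e(\hat x)\le2e(x_\cS)+L\|\hat x-x_\cS\|^2$. Substituting into \eqref{eq:reduce} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Combine Lemmas~\ref{lem:opt} and~\ref{lem:pop}.
\end{proof}

\end{document}
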